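\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rk}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
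\newtheorem{constraint}[theorem]{Constraint}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{Simultaneous Rational Function Codes:\\
Tight Bounds for Key-Equation Decoding\\
and the Cost of Valuation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abbondati, Guerrini and Lebreton analyzed the key-equation decoder for vectors
of $\ell$ rational functions over $\F_q$ with a common denominator, evaluated at
$n$ points with multiplicities and poles. We determine, for $\ell\ge2$, how far
their analysis can be improved.

Within an explicit region, we bound the failure probability by a sum of two
terms, for every codeword and every mixture of fixed errors, random evaluation
errors and random valuation errors. For $q\ge4n$ and random tie-breaking, we
construct instances showing that the region is exact. They also show that the
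bound is tight up to an absolute constant beyond the unique decoding radius,
when the distance parameter is the error weight. With random evaluation errors
only and no poles, the radius $\ell D/(\ell+1)$ becomes
$\min\{D,(\ell D+(\ell-1)(d_g-1))/(\ell+1)\}$. Here $D$ is the redundancy, and
numerators and denominator have degrees less than $d_f$ and $d_g$.

A random valuation error that understates the order of a pole can be
interleaved. One that overstates it costs as much as a fixed error for each unit
of excess, and for $d_g\le d_f$ and $q>n$ we give examples where no decoder
avoids this cost. Finally, we show that a conjecture of Guerrini, Lebreton and
Zappatore on correcting $t$ errors in generic codewords holds exactly when
$n\ge d_g+t$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The solution of a polynomial linear system is a vector of fractions
$(f_1/g,\ldots,f_\ell/g)$ with a single denominator. It can be computed in
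parallel: the $j$-th of $n$ workers solves the system modulo
$(x-\alpha_j)^{\lambda_j}$, and the vector is interpolated from the answers. If
$g$ vanishes at $\alpha_j$, the worker reports the order of the pole and a
truncated Laurent expansion. An answer may be wrong in the expansion (an
\emph{evaluation error}) or in the order (a \emph{valuation error}).
Interpolation then amounts to decoding a simultaneous rational function (SRF)
code.

\paragraph{Context of this paper}
Let the numerators have degree less than $d_f$ and the denominator degree less
than $d_g$. Put $L=\sum_j\lambda_j$ and $D=L-d_f-d_g+1$. Every error of weight at
most $D/2$ can be corrected by solving a linear system, the \emph{key
equations}. Abbondati, Guerrini and Lebreton~\cite{AGL25} show that the same
decoder is likely to correct random errors of weight $k$ together with fixed
errors of weight $t_u$ if
\begin{equation}\label{eq:old}
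k\le\frac{\ell}{\ell+1}\,(D-2t_u).
\end{equation}
They count every valuation error as fixed, and they suggest that there may be an
intrinsic obstacle to interleaving such errors~\cite[Section~3]{AGL25}. We find
the true limit of this decoder, its worst-case failure probability, and the
obstacle.

\paragraph{Previous results}
For $d_g=1$ and without multiplicities, SRF codes are interleaved Reed--Solomon
codes. The radius $\ell D/(\ell+1)$ is then found in~\cite{BKY03}, and an
exponentially small failure bound in~\cite{SSB09}. Holzbaur et
al.~\cite{HLN20} give lower bounds on the failure probability for interleaved
alternant codes. Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ25} replace
\eqref{eq:old}, for interleaved Reed--Solomon codes, by the two conditions
$k+2t_u\le D$ and $k+t_u\le\ell D/(\ell+1)$. Their failure bound is $(k+t_u)/q$,
and they show that the first condition is needed for uniqueness.

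Rational function codes were formalized in~\cite{Per14}, and multiplicities and
poles are treated in~\cite{KPY20,GLLZ23,AGL25}. The radius proved for all
codewords in~\cite{GLZ19,AGL24,AGL25} is again $\ell D/(\ell+1)$. In the absence
of errors, a common denominator is known to save evaluations for solutions of
linear systems~\cite{Cab71,OS07}. Guerrini, Lebreton and Zappatore conjectured a
similar saving in the presence of errors, for almost all
codewords~\cite[Conjecture~2.9]{GLZ20}. We know of no earlier resolution of this
conjecture.

\paragraph{Contributions of this paper}
We allow valuation errors with a random expansion. Let $\sigma$ be the total
amount by which they overstate the pole orders, and let $k$ be the rest of the
weight of all random errors. The total error weight is $e=k+t_u+\sigma$. Let $V$
be the sum of all reported pole orders. The region that replaces \eqref{eq:old}
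is
\begin{equation}\label{eq:region}
k+2t_u+2\sigma\le D
\qquad\text{and}\qquad
(\ell+1)\,e\le\ell D+(\ell-1)(d_g-1-V).
\end{equation}
The gain comes from the fact that the denominator and the fixed errors weaken the
key equations once, rather than once in each of the $\ell$ coordinates. For
$\ell\ge2$ we prove the following.
\begin{itemize}
\item Inside \eqref{eq:region}, the failure probability is at most $32B$ for every
codeword, where $B$ is the two-term expression \eqref{eq:B}: see
Theorem~\ref{thm:upper}. Without poles, the decoder therefore corrects $D$ random
evaluation errors over large fields as soon as $(\ell-1)(d_g-1)\ge D$.
\item For $q\ge4n$ and random tie-breaking, the decoder fails on explicit
instances everywhere outside \eqref{eq:region}. Inside, if $e>D/2$ and the
distance parameter is $e$, it fails on these instances with probability at least
$B/152$. See Theorem~\ref{thm:lower} and Corollary~\ref{cor:region}, which need
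less of $q$.
\item For $d_g\le d_f$ and $q>n$, there are instances with $k+2t_u+2\sigma=D+1$ that
no decoder can handle: see Theorem~\ref{thm:any}. Corollary~\ref{cor:squarefree}
deduces the exact limit for all decoders when there are no multiplicities and
$(\ell-1)(d_g-1)$ is large enough.
\item The conjecture of~\cite{GLZ20}, for $t$ errors, is true if $L\ge d_g+t$ and
false otherwise: see Theorem~\ref{thm:dichotomy} and
Corollary~\ref{cor:conjecture}.
\end{itemize}
The second inequality of \eqref{eq:region} and the lower bound $B/152$ concern
the key-equation decoder only. Other methods can go further for polynomial codes.
For instance, many Reed--Solomon codes can now be list decoded in polynomial time
up to any fixed gap to capacity (see, e.g., \cite{Jer26}).

\subsection{Notations and preliminary definitions}

Throughout, $\ell\ge2$ and $\alpha_1,\ldots,\alpha_n\in\F_q$ are distinct. We put
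$z_j=x-\alpha_j$ and $M=\prod_jz_j^{\lambda_j}$. We write $\val_j$ for the
valuation at $\alpha_j$, and $\cO_j$ for the ring of rational functions with no
pole there. The degree is denoted by $\partial$; for a vector it is the largest
degree of an entry. We write $\cP_s$ for the space of polynomials of degree less
than $s$, and $a^+=\max\{a,0\}$. Divisors of polynomials are monic.

A polynomial vector is \emph{primitive} if its entries have gcd $1$. It is
\emph{primitive modulo $\eta$} if its entries and $\eta$ have gcd $1$. A
\emph{direction} modulo $\eta$ is the class $[\bu]$ of such a vector
$\bu\in(\F_q[x]/\eta)^\ell$ up to multiplication by units.

For $F$ monic of degree $d$, let $\langle y,y'\rangle_F$ be the coefficient of
$x^{d-1}$ in the remainder of $yy'$ modulo $F$. On the monomial basis, its Gram
matrix is zero above the antidiagonal and $1$ on it. So this pairing on
$\F_q[x]/F$ is nondegenerate, and
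\begin{equation}\label{eq:perp}
\cP_s^\perp=\cP_{d-s}\qquad(0\le s\le d).
\end{equation}

The next two definitions are those of~\cite{GLLZ23,AGL25}, written for reduced
representatives.

\begin{defi}[Encoding]
A \emph{symbol} at position $j$ is a pair $(v_j,\br_j)$ with
$0\le v_j\le\lambda_j$ and $\br_j\in(\F_q[x]/z_j^{\lambda_j-v_j})^\ell$, such that
$\br_j\not\equiv0\bmod z_j$ if $0<v_j<\lambda_j$. A \emph{codeword} is given by a
primitive vector $\bc=(g,\bff)\in\cP_{d_g}\times\cP_{d_f}^\ell$ with $g\ne0$. Its
$j$-th symbol is $(w_j,\br_j^*)$, where $w_j=\min\{\lambda_j,\val_j(g)\}$ and
$\br_j^*=z_j^{w_j}\bff/g\bmod z_j^{\lambda_j-w_j}$ (with $\br_j^*=0$ if
$w_j=\lambda_j$). It has \emph{full degree} if $\partial(\bc)=\max\{d_f,d_g\}-1$.
\end{defi}

Full degree implies that $\partial(g)=d_g-1$ or $\partial(\bff)=d_f-1$.

\begin{defi}[Distance]
Let $(v_j,\br_j)_j$ be a received word. If $v_j\ne w_j$, the \emph{error weight} at
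$j$ is $e_j=\lambda_j-\min\{v_j,w_j\}$. If $v_j=w_j$, it is the least $e_j\ge0$
with $z_j^{e_j}(\br_j-\br_j^*)=0$. The \emph{error locator} is
$\Lambda=\prod_jz_j^{e_j}$, and the distance to $\bc$ is $e=\partial(\Lambda)$.
\end{defi}

We call a valuation error a \emph{missed pole} if $v_j<w_j$, and a \emph{false
pole} if $v_j>w_j$.

\medskip
Section~\ref{sec:upper} describes the decoder and the error model and proves the
upper bound. Section~\ref{sec:lower} proves the matching lower bound.
Section~\ref{sec:valuation} treats arbitrary decoders, and
Section~\ref{sec:generic} treats generic codewords.

\section{Decoding with Multiplicities and Poles}\label{sec:upper}

\subsection{Decoding algorithm}

Given a received word, put $M_\infty=\prod_jz_j^{v_j}$, $V=\partial(M_\infty)$ and
$M'=M/M_\infty$. Choose $\bR\in\F_q[x]^\ell$ with
$\bR\equiv(M_\infty/z_j^{v_j})\,\br_j\bmod z_j^{\lambda_j-v_j}$ for all $j$. The
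solutions of the (reduced) key equations of~\cite[Section~4]{AGL25} form the module
\[
\cM=\{(M_\infty\varphi',\bpsi):\ \varphi'\in\F_q[x],\ \bpsi\in\F_q[x]^\ell,\
\bpsi\equiv\varphi'\bR\bmod M'\}.
\]
For a distance parameter $t$, let $\cA_t=\cP_{d_g+t}\times\cP_{d_f+t}^\ell$ and
$S(t)=\cM\cap\cA_t$.

\begin{algo}[\cite{AGL25}]\label{algo}
Choose a nonzero $(\varphi,\bpsi)\in S(t)$ of least degree, if there is one, and
divide it by the gcd of its entries. If this gcd has degree at most $t$ and the
quotient is a codeword, return $\bpsi/\varphi$. Otherwise report a failure.
\end{algo}

We say that the algorithm \emph{fails} if it does not return $\bff/g$. We assume
that ties are broken uniformly at random; this matters only for the lower bounds.
A solution is \emph{spurious} if it does not lie in $\F_q(x)\bc$.

\begin{lemma}\label{lm:multiples}
We have $\cM\cap\F_q(x)\bc=\F_q[x]\Lambda\bc$.
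\end{lemma}
\begin{proof}
Since $\bc$ is primitive, we need only consider $p\bc$ with $p\in\F_q[x]$.
Dropping the index $j$, the conditions at $\alpha_j$ are $z^v\mid pg$ and
$p\bff\equiv(pg/z^v)\br\bmod z^{\lambda-v}$. If $v=\lambda$ or $v=w$, they say that
$z^{e_j}\mid p$ by the definition of $e_j$. If $v<w$, then
$\bff-(g/z^v)\br\equiv\bff\not\equiv0\bmod z$, so they say that
$z^{\lambda-v}\mid p$. If $w<v<\lambda$, they say that $p=z^{v-w}p'$ and
$p'(z^{v-w}\bff-(g/z^w)\br)\equiv0\bmod z^{\lambda-v}$. As
$\br\not\equiv0\bmod z$, this means $z^{\lambda-w}\mid p$.
\end{proof}

\begin{lemma}\label{lm:failure}
\begin{enumerate}
\item If $t\ge e$ and $S(t)$ has no spurious solution, Algorithm~\ref{algo}
succeeds.
\item If $\bc$ has full degree and $S(e)$ has a spurious solution, the algorithm
fails with probability at least $q/(q+1)$, for every $t$.
\item If $\bc$ has full degree and $S(e-1)$ has a spurious solution, the algorithm
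fails for every $t$ and every way of breaking ties.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 follows from Lemma~\ref{lm:multiples}. Let $\bc$ have full degree. If $t<e$,
then $S(t)$ contains no nonzero multiple of $\bc$, so assume $t\ge e$. If some
nonzero element of $S(t)$ has degree less than $\partial(\Lambda\bc)$, every
choice of the algorithm is spurious. This proves item~3. In the remaining case of
item~2, the possible choices are the nonzero vectors of a space of dimension at
least $2$, and only those in $\F_q\Lambda\bc$ are not spurious.
\end{proof}

\subsection{Error Model}\label{sec:model}

\begin{defi}
A \emph{pattern} consists of a codeword $\bc$, a set $J$ of positions, a fixed
symbol at each $j\notin J$, and a valuation $v_j$ and a feasible weight $e_j>0$ at
each $j\in J$. A \emph{draw} chooses the $\br_j$, $j\in J$, independently and
uniformly among the \emph{admissible} values, those for which $(v_j,\br_j)$ is a
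symbol of error weight $e_j$. The \emph{type} of the pattern consists of $J$ and
the triples $(w_j,v_j,e_j)$, $1\le j\le n$.
\end{defi}

The first error models of~\cite{AGL25} correspond to the case where $v_j=w_j$ for
all $j\in J$. Put $k_j=e_j-(v_j-w_j)^+$ for $j\in J$, and $k_j=0$ otherwise. Thus
$k_j=\lambda_j-v_j$ at a random valuation error. Put
\[
K=\prod_jz_j^{k_j},\qquad k=\partial(K),\qquad
t_u=\sum_{j\notin J}e_j,\qquad\sigma=\sum_{j\in J}(v_j-w_j)^+,
\]
so that $e=k+t_u+\sigma$. At every position we have
\begin{equation}\label{eq:local}
v_j+k_j\le w_j+e_j,\qquad\text{hence}\qquad V+k\le d_g-1+e.
\end{equation}

Suppose $k_j\ge1$. The admissible values then lie in one residue class $C_j$
modulo $z_j^{\lambda_j-v_j-k_j}$, which has $q^{\ell k_j}$ elements. The residues
modulo the next power of $z_j$ cut $C_j$ into $q^\ell$ equal \emph{blocks}. The
admissible values are what remains after removing at most two blocks:
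\begin{itemize}
\item the block of $\br_j^*$, if $v_j=w_j$;
\item the block of $0$, if $v_j>0$ and $k_j=\lambda_j-v_j$.
\end{itemize}
Their number is therefore at least
$(1-2q^{-\ell})q^{\ell k_j}\ge(1-1/q)q^{\ell k_j}$.

\subsection{Our Results}

Let $m$ be the number of distinct roots of $K$, and let $N_s$ be the number of its
divisors of degree $s$. Without multiplicities, $N_s=\binom ks$. Define
\begin{align*}
\delta&=D-t-t_u-\sigma,\qquad\qquad\rho=L-V-d_f-t,\\
\Delta&=\delta+(\ell-1)\rho-k=\ell D+(\ell-1)(d_g-1-V)-\ell t-e,
\end{align*}
and
\begin{equation}\label{eq:B}
B=N_{\delta+1}\,q^{-(\ell-1)(\delta+1)}+q^{-\Delta-1}.
\end{equation}
For a given code, these depend only on the type and on $t$. By \eqref{eq:local},
\begin{equation}\label{eq:gap}
\rho-\delta=d_g-1-V+e-k\ge0.
\end{equation}

\begin{constraint}\label{cst}
The parameters satisfy $\delta\ge0$ and $\Delta\ge0$.
\end{constraint}

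For $t=e$ this is \eqref{eq:region}. Let $\Pi(t)$ be the probability that $S(t)$
contains a spurious solution. We allow $t=e-1$ throughout, so that item~3 of
Lemma~\ref{lm:failure} can be applied.

\begin{theorem}\label{thm:upper}
For every pattern and every $t\ge e-1$ satisfying Constraint~\ref{cst},
\[
\Pi(t)\le(1-1/q)^{-2m-1}B\le32B,
\]
and $\Pi(t)=0$ if $k\le\delta$. If $t\ge e$, the same bounds hold for the failure
probability of Algorithm~\ref{algo}.
\end{theorem}

\begin{remark}\label{rk:compare}
Take $\sigma=0$ and $t=e$. Condition \eqref{eq:old} reads $\ell\delta\ge k$, and
the analysis of~\cite{AGL25} gives a bound of order $q^{-(\ell\delta-k)-1}$. Here
$\Delta=(\ell\delta-k)+(\ell-1)(\rho-\delta)$, and the first term of $B$ is at
most $q^{-(\ell\delta-k)-\ell}$ because
$N_{\delta+1}=N_{k-\delta-1}\le q^{k-\delta-1}$. So neither term of $B$ is larger
than the earlier bound. The theorem also covers the second error models
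of~\cite{AGL25}, where the weights of the evaluation errors are only bounded.
Conditioning on the actual weights leaves $\delta$ unchanged and cannot increase
$B$.
\end{remark}

\begin{exam}
Take $D=200$, $\ell=4$ and $d_g=101$, with no poles and only random evaluation
errors. The radius of~\cite{AGL25} is $160$, with a failure bound of about $1/q$
at that radius. For $t=e=160$ we get $B\le\binom{160}{41}q^{-123}+q^{-301}$.
Constraint~\ref{cst} holds up to $t=e=200$, where $B\le200q^{-3}+q^{-101}$.
\end{exam}

\subsection{Analysis of the decoding failure probability}

As in~\cite{SSB09,AGL25}, we use a union bound organized by the divisors of a
locator. We apply it to the lines of $\F_q(x)^{\ell+1}/\F_q(x)\bc$, and we keep the
exact degree constraints in this quotient. The lemmas of this subsection assume
only $t\ge e-1$.

Call a solution $(M_\infty\varphi',\bpsi)\in\cM$ \emph{persistent} if
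$K\mid\varphi'$. Let $\cM^0$ be the module of persistent solutions.

\begin{lemma}\label{lm:theta}
The module $\cM^0$ does not depend on the draw, and it contains $\Lambda\bc$. There
is an $\F_q(x)$-linear map $\Theta:\F_q(x)^{\ell+1}\to\F_q(x)^\ell$ with kernel
$\F_q(x)\bc$ and $\Theta(\cM^0)=K\F_q[x]^\ell$. For any such map,
$\bE=\Theta(M_\infty,\bR)$ is a polynomial vector, primitive modulo $K$, and
\begin{equation}\label{eq:theta}
\Theta(M_\infty\varphi',\bpsi)\equiv\varphi'\bE\bmod K
\qquad\text{for all }(M_\infty\varphi',\bpsi)\in\cM.
\end{equation}
\end{lemma}
\begin{proof}
Since $\br_j\in C_j$ whenever $k_j\ge1$, the vector $K\bR\bmod M'$ does not depend
on the draw. Hence neither does $\cM^0$. By \eqref{eq:local}, $M_\infty K$ divides
$\Lambda g$, so $\Lambda\bc\in\cM^0$. By Lemma~\ref{lm:multiples}, the quotient
$\cM^0/\F_q[x]\Lambda\bc$ is torsion-free, hence free of rank $\ell$. Sending a
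basis of it to $K$ times the standard basis defines $\Theta$.

The vector $\bE$ is polynomial because $K(M_\infty,\bR)\in\cM^0$. Equation
\eqref{eq:theta} holds because $(0,\bpsi-\varphi'\bR)\in\cM^0$. If
$\varphi'\bE\equiv0\bmod K$, then $\varphi'(M_\infty,\bR)$ lies in
$\cM^0+(\cM\cap\ker\Theta)=\cM^0$, so $K\mid\varphi'$. Hence $\bE$ is primitive
modulo $K$.
\end{proof}

Fix $\Theta$ independently of the draw. The next lemma treats evaluation errors,
missed poles and false poles together.

\begin{lemma}\label{lm:spread}
The vector $\bE\bmod z_j^{k_j}$ depends only on $\br_j$. If $\eta\mid K$ has $i$
distinct roots, then $[\bE]$ equals any given direction modulo $\eta$ with
probability at most $(1-1/q)^{-i}q^{-(\ell-1)\partial(\eta)}$.
\end{lemma}
\begin{proof}
Take two draws that differ only at a position $j$ with $k_j\ge1$. Write
$\bp=(M_\infty,\bR)$ and $\bp'=(M_\infty,\bR')$, with images $\bE$ and $\bE'$.
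Then $z_j^{k_j}(\bp'-\bp)\in\cM^0$, so $\bE'\equiv\bE\bmod K/z_j^{k_j}$. This
proves the first claim.

Let $Q=\cO_j^{\ell+1}/\cO_j\cM^0$, and let $G\subseteq Q$ be the submodule generated
by $\bp$ and $\bc$. These generators are killed by $z_j^{k_j}$ and $z_j^{e_j}$, so
$\#G\le q^{k_j+e_j}$. The first coordinate defines a map
$\mathrm{pr}:Q\to\cO_j/z_j^{v_j+k_j}$. The image of $G$ is generated by
$z_j^{\min\{v_j,w_j\}}$, so it has $q^{k_j+(v_j-w_j)^+}=q^{e_j}$ elements.
Therefore $\#(G\cap\ker\mathrm{pr})\le q^{k_j}$.

Suppose $\bE'\equiv h\bE\bmod z_j^{k_j}$ for some polynomial $h$. Then
$\Theta(\bp'-h\bp)\in\Theta(\cO_j\cM^0)$. As $\bc$ is primitive, this gives
$\bp'-h\bp\in\cO_j\cM^0+\cO_j\bc$. So the class of $\bp'-\bp=(0,\bR'-\bR)$ lies in
$G\cap\ker\mathrm{pr}$. This class determines $\br_j'$, because $(0,\bpsi)$ lies in
$\cO_j\cM^0$ only if $z_j^{\lambda_j-v_j}\mid\bpsi$.

Each direction modulo $z_j^{k_j}$ thus comes from at most $q^{k_j}$ admissible
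values, and has probability at most $(1-1/q)^{-1}q^{-(\ell-1)k_j}$. For
$1\le s\le k_j$, a direction modulo $z_j^s$ has $q^{(\ell-1)(k_j-s)}$ lifts modulo
$z_j^{k_j}$. Independence of the positions finishes the proof.
\end{proof}

For $s\ge0$ let $W_s=\Theta(\cM^0\cap\cA_{t+s})$. These $\F_q$-spaces increase with
$s$ and do not depend on the draw. Write $\rk W_s$ for the dimension of the
$\F_q(x)$-span of $W_s$. Call $s$ \emph{large} if $s\ge\rho$ or $\rk W_s=\ell$.

\begin{lemma}\label{lm:dim}
If $s$ is large, then $\dim W_s\le\ell s-k-\Delta$. If $s\le\rho$, then
$\dim W_s\le(s-\delta)^+$.
\end{lemma}
\begin{proof}
First let $s\ge\rho$, so that $d_f+t+s\ge\partial(M')$. To build an element of
$\cM^0\cap\cA_{t+s}$, we choose a multiple $\varphi$ of $M_\infty K$ in
$\cP_{d_g+t+s}$ and then $\bpsi$ in a prescribed class modulo $M'$. This space
therefore has dimension $(d_g+t+s-V-k)+\ell(s-\rho)$; the first bracket is
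nonnegative by \eqref{eq:local}. The kernel of $\Theta$ on it contains
$\cP_{t+s+1-e}\Lambda\bc$. By \eqref{eq:gap},
\[
\dim W_s\le\rho-\delta+\ell(s-\rho)=\ell s-k-\Delta.
\]

Next, for any $s\ge0$, write $W_s+xW_s=W_s\oplus X$. By induction,
$W_s+\dots+x^iW_s\subseteq W_s+X+\dots+x^{i-1}X$. The left side has dimension at
least $(i+1)\rk W_s$ for all $i$, so $\dim X\ge\rk W_s$. Since
$W_s+xW_s\subseteq W_{s+1}$, we get $\dim W_{s+1}\ge\dim W_s+\rk W_s$. For
$s\le\rho$ it follows that
\[
\dim W_s\le\dim W_\rho-(\rho-s)\rk W_s\le\rho-\delta-(\rho-s)\rk W_s.
\]
This is $\ell s-k-\Delta$ if $\rk W_s=\ell$, and it is at most $s-\delta$ if
$W_s\ne0$.
\end{proof}

The \emph{height} of a line of $\F_q(x)^\ell$ is the least $s\ge0$ such that it
contains a nonzero vector of $W_s$. There are at most $q^{\dim W_s}/(q-1)$ lines of
height $s$. Let such a line be spanned by the primitive vector $\bu$. We say that
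it is \emph{hit} if $[\bu]=[\bE]$ modulo some divisor of $K$ of degree $s$.

Put $b_s=N_sq^{-(\ell-1)s}$ and $\kappa=(1-1/q)^{-m}$. Since $m\le q$, we have
$\kappa\le4$. Since $K$ splits into linear factors,
\begin{equation}\label{eq:N}
N_s=N_{k-s},\qquad N_{s+i}\le N_sN_i,\qquad\sum_{i\ge0}N_iq^{-i}\le\kappa.
\end{equation}
As $N_1=m\le q$, the sequence $b_s$ is nonincreasing.

\begin{lemma}\label{lm:lines}
If $S(t)$ contains a spurious solution, some line is hit. A given line of height
$s$ is hit with probability at most $\kappa b_s$. The probability that some line
of large height is hit is at most $\kappa^2q^{-\Delta}/(q-1)$.
\end{lemma}
\begin{proof}
Let $\by=(M_\infty\varphi',\bpsi)\in S(t)$ be spurious, and let
$\eta=K/\gcd(K,\varphi')$. Then $\eta\by$ is persistent, so
$0\ne\eta\Theta(\by)\in W_{\partial(\eta)}$. The line of $\Theta(\by)$ thus has
height $s\le\partial(\eta)$. Dividing \eqref{eq:theta} by $K/\eta$ shows that a
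polynomial vector on this line is a unit multiple of $\bE$ modulo $\eta$. Hence
its primitive generator has direction $[\bE]$ modulo $\eta$, and also modulo a
divisor of $\eta$ of degree $s$.

The second claim follows from Lemma~\ref{lm:spread}. By Lemma~\ref{lm:dim} and
\eqref{eq:N}, the probability in the third claim is at most
\[
\sum_{s=0}^k\frac{q^{\ell s-k-\Delta}}{q-1}\,\kappa b_s
=\frac{\kappa q^{-\Delta}}{q-1}\sum_{s=0}^kN_{k-s}q^{-(k-s)}
\le\frac{\kappa^2q^{-\Delta}}{q-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:gap} and Lemma~\ref{lm:dim}, every line has height at least
$\delta+1$. So no line is hit if $k\le\delta$. By Lemma~\ref{lm:lines}, it remains
to consider lines whose height $s$ is not large.

If $\ell=2$, the corresponding spaces $W_s$ are nested and have rank at most $1$.
So there is at most one such line, and it is hit with probability at most
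$\kappa b_{\delta+1}$.

If $\ell\ge3$, write $s=\delta+1+i$, so that $\dim W_s\le i+1$. By \eqref{eq:N},
these lines contribute at most
\[
\sum_{i\ge0}\frac{q^{i+1}}{q-1}\,\kappa\,b_{\delta+1}N_iq^{-(\ell-1)i}
\le\kappa^2\frac q{q-1}\,b_{\delta+1}.
\]
In both cases $\Pi(t)\le\kappa^2\frac q{q-1}B\le32B$. The statement on the
algorithm follows from Lemma~\ref{lm:failure}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\subsection{Our results}

Theorem~\ref{thm:upper} is tight type by type. Let $m'$ be the number of positions
with $k_j>0$ and $w_j>0$. It is zero if the codeword has no poles.

\begin{theorem}\label{thm:lower}
Assume $q>\max\{n,2\}$. For every type there is a pattern of that type, with a
codeword of full degree, such that the following holds for every $t\ge e-1$.
\begin{enumerate}
\item If Constraint~\ref{cst} is violated, then $\Pi(t)=1$.
\item If Constraint~\ref{cst} holds, $k>\delta$ and $q\ge4m'$, then
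$\Pi(t)\ge B/114$.
\end{enumerate}
\end{theorem}

For $t=e$, the condition $k>\delta$ means $e>D/2$. Combining the two theorems with
Lemma~\ref{lm:failure} and $b_{\delta+1}\le b_1$ gives the following.

\begin{coro}\label{cor:region}
Assume $q>\max\{n,2\}$ and fix a type. If \eqref{eq:region} holds,
Algorithm~\ref{algo} with $t=e$ fails with probability at most
$32B\le32(mq^{1-\ell}+q^{-1})$ on every pattern of this type. If also $e>D/2$ and
$q\ge4m'$, it fails with probability at least $B/152$ on one of them. If
\eqref{eq:region} does not hold, it fails with probability at least $q/(q+1)$ on
one of them, whatever the value of $t$.
\end{coro}

\begin{remark}
With no poles and only random evaluation errors, the worst-case radius of the
decoder over large fields is thus exactly
\[
\min\Bigl\{D,\ \Bigl\lfloor\frac{\ell D+(\ell-1)(d_g-1)}{\ell+1}\Bigr\rfloor\Bigr\}.
\]
By Remark~\ref{rk:compare}, conditions \eqref{eq:old} and \eqref{eq:region} agree
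when $\sigma=0$ and $\rho=\delta$. This happens for interleaved Reed--Solomon codes
with only random evaluation errors, where the bound of~\cite{SSB09} is therefore
tight up to a constant. It also happens when poles of total order $d_g-1$ are
correctly reported and every fixed error has $v_j=\lambda_j$.
\end{remark}

\subsection{The extremal pattern}

Choose $\alpha\in\F_q\setminus\{\alpha_1,\ldots,\alpha_n\}$ and put
$g_0=\prod_jz_j^{w_j}$. If $d_f\ge d_g$, take $g=g_0$ and $f_1=(x-\alpha)^{d_f-1}$.
Otherwise take $g=g_0(x-\alpha)^{d_g-1-\partial(g_0)}$ and $f_1=1$. With
$\bff=(f_1,0,\ldots,0)$, this is a codeword of full degree with the prescribed
$w_j$.

We choose the fixed symbols so that their coordinates $2,\ldots,\ell$ vanish. For a
valuation error, take $\br_j=(1,0,\ldots,0)$. For an evaluation error, add
$\beta z_j^{\lambda_j-v_j-e_j}$ to the first coordinate of $\br_j^*$, with
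$\beta\in\F_q\setminus\{0\}$. At most one $\beta$ fails to give a symbol, and
$q\ge3$. The rest of this section concerns this pattern. Put
\[
\cU=\cP_{k-\delta}\times\cP_{k-\rho}^{\ell-1}.
\]

\begin{lemma}\label{lm:box}
In Lemma~\ref{lm:theta} we may take
\[
\Theta(\varphi,\bpsi)=\Bigl(\frac\Lambda M(g\psi_1-f_1\varphi),\
\frac K{M'}\psi_2,\ \ldots,\ \frac K{M'}\psi_\ell\Bigr).
\]
With this choice, $S(t)$ has a spurious solution whenever
$\F_q[x]\bE+K\F_q[x]^\ell$ contains a nonzero vector of $\cU$.
\end{lemma}
\begin{proof}
The kernel of this map is $\F_q(x)\bc$. For $i\ge2$ we have $KR_i\equiv0\bmod M'$.
So $\cM^0$ is the direct sum of $M'\F_q[x]^{\ell-1}$ and the rank two module with
basis $K(M_\infty,R_1)$, $(0,M')$. The latter has determinant $KM$. By
Lemmas~\ref{lm:multiples} and~\ref{lm:theta}, it has a basis containing
$\Lambda(g,f_1)$. Hence $\Lambda(g\psi_1-f_1\varphi)$ ranges over $KM\F_q[x]$ on
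it, and $\Theta(\cM^0)=K\F_q[x]^\ell$.

We have $\Theta(\cM)=\F_q[x]\bE+K\F_q[x]^\ell$. Let $(\varphi,\bpsi)\in\cM$ have a
nonzero image in $\cU$. It is spurious, and
\begin{gather*}
\partial(\psi_i)<L-V-\rho=d_f+t\qquad(i\ge2),\\
\partial(g\psi_1-f_1\varphi)<L-e+k-\delta=d_f+d_g-1+t.
\end{gather*}
If $\partial(g)=d_g-1$, subtract a multiple of $\Lambda\bc$ to obtain
$\partial(\varphi)<e+d_g-1\le d_g+t$. The last display then gives
$\partial(\psi_1)<d_f+t$, so the solution lies in $\cA_t$. If
$\partial(f_1)=d_f-1$, reduce $\psi_1$ instead.
\end{proof}

Call a direction modulo $K$ \emph{regular} if its first coordinate is nonzero at
each of the $m'$ points $\alpha_j$ with $k_j>0$ and $w_j>0$. As $m<q$, we have
$(1-1/q)^m\ge1/3$.

\begin{lemma}\label{lm:mass}
If $q\ge4m'$, then $[\bE]$ equals any given regular direction with probability at
least $\frac16q^{-(\ell-1)k}$.
\end{lemma}
\begin{proof}
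Fix $j$ with $k_j\ge1$ and write $\br_j=(r_1,\ldots,r_\ell)$. Modulo $z_j^{k_j}$ and
up to fixed units, the coordinates of $\bE$ are
\[
z_j^{e_j-\lambda_j}(gr_1-z_j^{v_j}f_1)\qquad\text{and}\qquad
z_j^{k_j+v_j-\lambda_j}r_i\quad(i\ge2).
\]

If $w_j=0$, then $g$ is a unit and $e_j=k_j+v_j$, so this map is injective. Exactly
one block of $C_j$ is removed, so there are as many admissible values as primitive
vectors modulo $z_j^{k_j}$. Hence $\bE$ is uniform among these vectors, and each
direction has probability at least $(1-1/q)q^{-(\ell-1)k_j}$.

If $w_j>0$, at least $(1-2/q)q^{k_j}$ values of $r_1$ make $(r_1,0,\ldots,0)$
admissible. For each of them $E_1$ is a unit, since $\bE$ is primitive. The value
stays admissible when $r_2,\ldots,r_\ell$ range over the multiples of
$z_j^{\lambda_j-v_j-k_j}$, and $(E_2,\ldots,E_\ell)$ then takes every value. So
each direction whose first coordinate is a unit has probability at least
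$(1-2/q)q^{-(\ell-1)k_j}$.

We conclude by independence, as $(1-1/q)^m(1-2/q)^{m'}\ge\frac13\cdot\frac12$.
\end{proof}

\begin{lemma}\label{lm:count}
Assume Constraint~\ref{cst}, $k>\rho$ and $q\ge4m'$. Then at least
$\frac1{16}q^{(\ell-1)k-\Delta-1}$ regular directions have a representative in
$\cU$.
\end{lemma}
\begin{proof}
We have $0\le\delta\le\rho<k$ and $\#\cU=q^{(\ell-1)k-\Delta}$. Let $\cU^*$ consist
of the $\bu\in\cU$ such that $\partial(u_\ell)=k-\rho-1$,
$\gcd(u_{\ell-1},u_\ell)=1$, and $u_1$ vanishes at none of the $m'$ points above.
Each $\bu\in\cU^*$ defines a regular direction. It is classical that a uniform
polynomial of given degree and a uniform residue modulo it are coprime with
probability at least $1-1/q$. Hence $\#\cU^*/\#\cU\ge(1-1/q)^2-m'/q\ge1/4$.

We count the pairs $(\bu,\bu')\in\cU^*\times\cU^*$ with the same direction. Each
satisfies $\bu'\equiv h\bu\bmod K$ for a unique unit $h$ modulo $K$. Constant $h$
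account for $(q-1)\#\cU^*$ pairs.

If $\ell=2$, there are no others. Indeed $u_1u_2'-u_2u_1'$ is a multiple of $K$ of
degree at most $2k-\delta-\rho-2=k-\Delta-2$, so it vanishes. The primitive vectors
$\bu$ and $\bu'$ then differ by a constant factor.

Let $\ell\ge3$, and fix a nonconstant $h$ that occurs in a pair $(\bu,\bu')$.
Suppose that $hp\equiv p'\bmod K$ with $p,p'\in\cP_\rho$ and $p\ne0$. For
$i\in\{\ell-1,\ell\}$, the polynomials $p'u_i$ and $pu_i'$ are congruent modulo $K$
and have degree less than $k$, so they are equal. The coprime pairs
$(u_{\ell-1},u_\ell)$ and $(u'_{\ell-1},u'_\ell)$ then differ by a constant factor.
This forces $h$ to be constant, so no such $p$ exists.

By \eqref{eq:perp}, the orthogonal of $\cP_{k-s}+h\cP_{k-s}$ in $\F_q[x]/K$ is
$\{p\in\cP_s:hp\in\cP_s\}$. We have just shown that it is zero for $0\le s\le\rho$.
So $hu\in\cP_{k-s}$ imposes $s$ independent linear conditions on $u\in\cP_{k-s}$.
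Taking $s=\delta$ and $s=\rho$, we see that $h$ occurs in at most
$q^{-\delta-(\ell-1)\rho}\#\cU=q^{-k-\Delta}\#\cU$ pairs. There are at most $q^k$
values of $h$.

In both cases there are at most $q\,\#\cU$ pairs. By the Cauchy--Schwarz
inequality, the number of directions is at least
$(\#\cU^*)^2/(q\,\#\cU)\ge\#\cU/(16q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\delta<0$, then $(K,0,\ldots,0)\in\cU$, and Lemma~\ref{lm:box} gives
$\Pi(t)=1$. For any pattern, counting unknowns and equations gives
\begin{equation}\label{eq:counting}
\dim S(t)\ge(d_g+t-V)+\ell(d_f+t)-\ell(L-V)=(t+1-e)-\Delta.
\end{equation}
For a codeword of full degree, the solutions that are not spurious form a space of
dimension $t+1-e$. So $\Pi(t)=1$ if $\Delta<0$. This proves item~1.

For item~2, we first use the event that many errors are parallel, a cause of
failure also used in~\cite{HLN20}. Let $\eta\mid K$ have degree $\delta+1$. At least
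$(1-1/q)^mq^{(\ell-1)(k-\delta-1)}$ directions
$[(1,\epsilon_2,\ldots,\epsilon_\ell)]$ satisfy
$\gcd(K,\epsilon_2,\ldots,\epsilon_\ell)=\eta$. They are regular, and different
$\eta$ give different directions. If $[\bE]$ is one of them, Lemma~\ref{lm:box}
applies to $(K/\eta,0,\ldots,0)\in\cU$. By Lemma~\ref{lm:mass},
\[
\Pi(t)\ge b_{\delta+1}/18.
\]

If $k\le\rho$, then $\rho\ge\delta+1$, so
$\Delta+1\ge\delta+1+(\ell-2)\rho\ge(\ell-1)(\delta+1)$. Since $N_{\delta+1}\ge1$,
we get $B\le2b_{\delta+1}\le36\,\Pi(t)$. If $k>\rho$, Lemmas~\ref{lm:box},
\ref{lm:mass} and~\ref{lm:count} give $\Pi(t)\ge q^{-\Delta-1}/96$. Hence
$B\le(18+96)\,\Pi(t)$.
\end{proof}

\section{The case of valuation errors}\label{sec:valuation}

In the first inequality of \eqref{eq:region}, a random missed pole counts like a
random evaluation error of the same weight. A random false pole counts like
$\lambda_j-v_j$ random errors and $v_j-w_j$ fixed ones. We now show that this last
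charge is not specific to the key equations. A false pole of one codeword can be a
true pole of another. For $\sigma=0$ and without multiplicities, the argument is
essentially the two-codeword argument of~\cite[Proposition~I.11]{BCDZ25}.

\begin{theorem}\label{thm:any}
Assume $q>n$ and $d_g\le d_f$. Partition the positions into possibly empty sets
$X_0,X_1,X_2,Y_1,Y_2,T$, and choose $1\le v_j\le\lambda_j$ for
$j\in X_0\cup X_1\cup X_2$. Suppose that
\begin{gather*}
\sum_{j\in X_1}v_j=\sum_{j\in X_2}v_j=\pi\le d_g-1,\qquad
\sum_{j\in Y_1}\lambda_j=\sum_{j\in Y_2}\lambda_j=t_u,\\
\sum_{j\in T}\lambda_j\ge d_f+d_g-2,
\end{gather*}
and put $\sigma=\pi+\sum_{j\in X_0}v_j$. Then there are two patterns, each with
$\sum_jw_j=\pi$, with these values of $t_u$ and $\sigma$, and with
\[
k+2t_u+\sigma+\pi=D+1,
\]
such that every decoder fails on one of them with probability at least $1/3$.
\end{theorem}

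For $X_0=\varnothing$ we get $k+2t_u+2\sigma=D+1$, one unit outside the first
inequality of \eqref{eq:region}.

\begin{proof}
Let $Z$ be a divisor of $\prod_{j\in T}z_j^{\lambda_j}$ of degree $d_f+d_g-2$, and
let $\alpha\in\F_q$ differ from all $\alpha_j$. Put
\[
g_1=(x-\alpha)^{d_g-1-\pi}\prod_{j\in X_1}z_j^{v_j},\qquad
g_2=\prod_{j\in X_2}z_j^{v_j}.
\]
These are coprime, so we can solve $a_1g_2-a_2g_1=Z$ with $\partial(a_1)<d_g-1$.
Since $d_g\le d_f$, we have $\partial(a_1g_2)<\partial(Z)$, and therefore
$\partial(a_2)=d_f-1$. As $Z$ is coprime to $g_1g_2$, both fractions $a_i/g_i$ are
reduced. So $\bc_i=(g_i,a_i,0,\ldots,0)$, $i=1,2$, are codewords. The first entries
of the corresponding vectors of fractions differ by $Z/(g_1g_2)\ne0$.

Define a pattern around $\bc_i$ as follows.
\begin{itemize}
\item On $Y_1$ fix the symbols of $\bc_1$, and on $Y_2$ those of $\bc_2$.
\item At $j\in T$, put a random evaluation error of weight $\lambda_j-\val_j(Z)$.
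\item At $j\in X_i$, put a random evaluation error of weight $\lambda_j-v_j$.
\item At $j\in X_0\cup X_{3-i}$, put a random false pole of order $v_j$.
\end{itemize}
An evaluation error of weight $0$ stands for the correct symbol. Both patterns have
the stated $\pi$, $t_u$ and $\sigma$, and
$k=L-2t_u-\partial(Z)-\pi-\sigma=D+1-2t_u-\pi-\sigma$.

At each position the two patterns have the same valuation, and either the same
symbol or the same class $C_j$. On $X_0$ they remove the same block. On $T$ each
removes one block. On $X_1\cup X_2$ both remove the block of $0$, and one of them
removes one more. The total variation distance is thus at most $1/(q^\ell-1)$ at
each position, and at most $n/(q^\ell-1)\le1/3$ overall. The two success
probabilities of any decoder therefore sum to at most $4/3$.
\end{proof}

When false poles outnumber true ones, it is better to discard all reported poles.
Without multiplicities, and in the range below, no decoder can do better.

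\begin{coro}\label{cor:squarefree}
Assume that all $\lambda_j=1$, $q>n$, $d_g\le d_f$ and $D\ge0$. Consider all
patterns with at most $\bar\pi\le d_g-1$ true poles, $\bar\sigma$ false poles,
$\bar t_u$ other fixed errors, and $\bar k$ random evaluation errors or missed
poles. Suppose that $1\le\bar k\le(\ell-1)(d_g-1-\bar\pi+\bar t_u)$. If
\[
\bar k+2\bar t_u+\bar\sigma+\min\{\bar\sigma,\bar\pi\}\le D,
\]
a polynomial-time decoder fails with probability at most
$32(\bar kq^{1-\ell}+q^{-1})$ on each of these patterns. Otherwise, every decoder
fails with probability at least $1/3$ on one of them.
\end{coro}
\begin{proof}
Put all false poles in $J$, and note that $V\le\bar\pi+\bar\sigma$. Suppose that
the inequality holds. If $\bar\sigma\le\bar\pi$, run Algorithm~\ref{algo} with
$t=\bar k+\bar t_u+\bar\sigma$. Otherwise delete the $V$ positions with $v_j=1$,
and run it on the punctured code with $t=\bar k+\bar t_u$. In both cases
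$\delta\ge0$ and $\rho\ge d_g-1-\bar\pi+\bar t_u$. So $\Delta\ge0$, and
Theorem~\ref{thm:upper} applies.

Suppose that the inequality fails. Since $\bar k\ge1$, we can write
$D+1=k+s+2t_u+2\pi$ with nonnegative integers $k\le\bar k$,
$s\le(\bar\sigma-\bar\pi)^+$, $t_u\le\bar t_u$ and
$\pi\le\min\{\bar\sigma,\bar\pi\}$. Apply Theorem~\ref{thm:any} with $\#X_0=s$,
$\#X_1=\#X_2=\pi$ and $\#Y_1=\#Y_2=t_u$, which leaves $\#T=d_f+d_g-2+k$.
\end{proof}

With multiplicities and $\sigma>\pi$, we do not know whether an efficient decoder
reaches the limit given by Theorem~\ref{thm:any}.

\section{The case of generic codewords}\label{sec:generic}

The condition $\delta\ge0$ is needed for the worst codeword, but a given codeword
may allow more. The next result applies to each pattern separately.

\begin{theorem}\label{thm:dichotomy}
Fix a pattern and $t\ge e-1$. If $S(t)$ has a persistent spurious solution, or if
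$\Delta<0$ and $\bc$ has full degree, then $\Pi(t)=1$. If $S(t)$ has no persistent
spurious solution and $\Delta\ge0$, then
\[
\Pi(t)\le4m/q+32q^{-\Delta-1}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lm:theta} and \eqref{eq:counting}. For the
second, $W_0=0$, so all heights are positive. By Lemma~\ref{lm:lines}, lines of
large height contribute at most $32q^{-\Delta-1}$. Since the $W_s$ are nested, all
other lines lie in one hyperplane of $\F_q(x)^\ell$. Let $\boldsymbol\chi$ be a
primitive vector defining it. If such a line is hit, then
$\boldsymbol\chi\cdot\bE\equiv0\bmod z_j$ for some root $\alpha_j$ of $K$. Only
$(q^{\ell-1}-1)/(q-1)$ directions modulo $z_j$ satisfy this. By
Lemma~\ref{lm:spread}, the probability is at most $q/(q-1)^2\le4/q$ for each $j$.
\end{proof}

From now on there are no poles and only random evaluation errors, of weight
$e\le t$. Then $K=\Lambda$ and $\Delta=\ell(L-d_f-t)-(d_g-1)-e$. Every persistent
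solution satisfies $g\bpsi\equiv\varphi\bff\bmod M$.

\begin{lemma}\label{lm:generic}
Assume $L\ge d_g+t$ and $\Delta\ge0$. There is a nonzero polynomial $\Gamma$ in the
coefficients of $\bc$ such that $S(t)$ has no persistent spurious solution when
$\Gamma(\bc)\ne0$.
\end{lemma}
\begin{proof}
Put $\rho_0=L-d_g-t\ge0$. The hypothesis $\Delta\ge0$ gives $\rho\ge0$ and
$\rho_0+\ell\rho\ge L-t-1$. Consider the linear map
\[
\cP_{\rho_0}\times\cP_\rho^\ell\to\cP_{L-t-1},\qquad
(h_0,\ldots,h_\ell)\mapsto h_0g+\sum_{i=1}^\ell h_if_i.
\]
For $g=1$ and $f_i=x^{\min\{d_f-1,\,\rho_0+(i-1)\rho\}}$, its image contains every
monomial of $\cP_{L-t-1}$. (This is the usual monomial argument for generic binary
forms; compare~\cite{Fro85}.) So some minor $\Gamma$ of order $L-t-1$ is a nonzero
polynomial, and the map is onto when $\Gamma(\bc)\ne0$.

Let $(\varphi,\bpsi)\in S(t)$ be persistent, and let $p=\varphi/g\bmod M$. Then
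$(\varphi,\bpsi)\equiv p\bc\bmod M$. By \eqref{eq:perp},
\[
\Bigl\langle p,\ h_0g+\sum_ih_if_i\Bigr\rangle_M
=\langle\varphi,h_0\rangle_M+\sum_i\langle\psi_i,h_i\rangle_M=0.
\]
Hence $p\in\cP_{L-t-1}^\perp=\cP_{t+1}$. Both $(\varphi,\bpsi)$ and $p\bc$ now have
degree less than $L$, so they are equal.
\end{proof}

In our notation, Conjecture~2.9 of~\cite{GLZ20} reads as follows. Let all
$\lambda_j=1$, let $0<d_f,d_g,t<L$, and suppose that
\[
L=d_f+t+\frac{d_g+t-1}{\ell}.
\]
Fix an error support of size at most $t$. Then, for almost all codewords without
poles and almost all errors with this support, $S(t)$ has no spurious solution.
Here ``almost all'' means outside the zero set of a nonzero polynomial.

\begin{coro}\label{cor:conjecture}
The conjectured statement is true if $L\ge d_g+t$, in particular if $d_g\le d_f$.
It is false if $L<d_g+t$, for example for $(\ell,d_f,d_g,t,L)=(3,2,6,4,9)$.
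\end{coro}
\begin{proof}
If $L<d_g+t$, then $(M,0)\in S(t)$, and this solution is spurious whenever
$\bff\ne0$.

Let $L\ge d_g+t$. We have $\Delta=t-e\ge0$. Fix a codeword without poles such that
$\Gamma(\bc)\ne0$. The entries of the matrix of the key equations are polynomials
in the error values. Its kernel always contains $\F_q[x]\Lambda\bc\cap\cA_t$, and
equals this space exactly when there is no spurious solution. Apply
Lemma~\ref{lm:generic} and Theorem~\ref{thm:dichotomy} over a large enough extension
of $\F_q$. They show that equality holds for some error values in that extension.
So a minor of the corresponding order is a nonzero polynomial, and equality holds
wherever it does not vanish.
\end{proof}

\begin{remark}
Suppose that $\bff/g$ solves a nonsingular polynomial system $A\by=\boldsymbol b$,
and put $L_0=\max\{\partial(A)+d_f,\partial(\boldsymbol b)+d_g\}$. For a persistent
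solution in $S(t)$, the vector $A\bpsi-\varphi\boldsymbol b$ is divisible by $M$ and
has degree less than $L_0+t$. If $L\ge L_0+t$, it vanishes, and the solution is not
spurious. So the upper bound of Theorem~\ref{thm:dichotomy} holds for every such
system as soon as
\[
L\ge t+\max\Bigl\{L_0,\ d_f+\frac{d_g-1+t}{\ell}\Bigr\}.
\]
The corresponding condition in~\cite[Theorem~3.1]{GLZ21} is
$L\ge t+L_0+\lceil t/\ell\rceil$. The new one is never more demanding when
$d_g-1\le\ell\,\partial(A)$, which Cramer's rule allows us to assume.
\end{remark}

\end{document}
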